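# Online Classification with Bounded Memory via Recursive Pools

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agnostic online classification when the learner can carry only $M$ words from one round to the next. For a class of Littlestone dimension $d$, unlimited memory gives regret $\Theta(\sqrt{dT})$ over $T$ rounds. We show that limited memory moves the dimension into the exponent. For every fixed $d$ and every $M$ above a polylogarithm of $T$, the optimal regret against an oblivious adversary, for the worst class of dimension $d$, is
$$\max\Big\{\sqrt T,\ \min\big\{T^{\frac d{d+1}}M^{-\frac1{d+1}},\ T^{1-\frac1{2d}}M^{-\frac12}\big\}\Big\}$$
up to polylogarithmic factors. This answers a question of Peng and Rubinstein. Polylogarithmic memory thus gives regret $\tilde\Theta(T^{d/(d+1)})$, and square-root regret takes memory $\tilde\Theta(T^{1-1/d})$. The upper bound holds for infinite classes, and the lower bound holds for i.i.d. data.

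## 1 Introduction

Classifiers are often trained on streams too long to store, such as packets at a router or measurements at a sensor. Whatever such a system learns from the past must fit in a small state.

Online learning studies these systems without statistical assumptions. An adversary chooses the examples, and the learner is judged by its *regret*, the number of mistakes it makes beyond those of the best hypothesis in a class $\mathcal H$. Without a memory limit, the optimal regret is $\Theta(\sqrt{dT})$, where $d$ is the Littlestone dimension of $\mathcal H$ [1, 2, 3]. The general-purpose learners behind this bound use the whole history.

Recently, Peng and Rubinstein [6] showed that $M$ words give regret $\tilde O(\sqrt{nT/M})$ against $n\ge M$ unrelated experts, which matches a lower bound of Srinivas et al. [4]. They asked what the trade-off becomes when the experts have structure, and named bounded Littlestone dimension as an example [6, Sec. 1.2]. Their bound is vacuous once $|\mathcal H|\ge MT$. Restarting an optimal learner every $M$ rounds works for any class, but its regret $O(T\sqrt{d/M})$ is almost linear when $M$ is small.

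This paper determines the trade-off for every fixed $d$. Let
$$\Phi_d(T,M)=\max\Big\{\sqrt T,\ \min\big\{T^{\frac d{d+1}}M^{-\frac1{d+1}},\ T^{1-\frac1{2d}}M^{-\frac12}\big\}\Big\}.$$
We obtain three results.

1. Every class of dimension $d$ can be learned with regret $\tilde O(\Phi_d)$ and $\tilde O(M)$ words, however many hypotheses it has (Theorem 1).
2. For hyperplanes over a finite field, every learner with $M$ words has regret $\tilde\Omega(\Phi_d)$ (Theorem 2).
3. The trade-off has three regimes, separated at $M=T^{1/d}$ and $M=T^{1-1/d}$ (Corollary 1).

Sec. 2 reviews earlier work and Sec. 3 fixes the model. Sec. 4 builds the learner, and Sec. 5 gives the lower bound and the regimes. Sec. 6 lists what remains open. All proofs are in the appendices.

## 2 Related work

Littlestone [1] showed that the dimension equals the optimal mistake bound on realizable sequences, attained by the Standard Optimal Algorithm. Ben-David et al. [2] treated arbitrary labels by reducing the class to about $T^d$ experts, and Alon et al. [3] obtained the exact rate. Each of these experts depends on past instances, so a learner with little memory cannot start one in the middle of the stream. We instead create experts from the current instance.

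Memory bounds for unrelated experts were introduced by Srinivas et al. [4]. Peng and Zhang [5] gave the first algorithm for oblivious adversaries. It was improved in [7] and made nearly optimal in [6], and Braverman et al. [8] treat sliding windows. We take four ideas from [5, 6]: keeping a small pool of sampled experts, asking whether the best expert would have survived had it been sampled, stacking several layers, and spending extra memory on parallel groups. Our pool differs in its eviction rule and in that its members are themselves learners. We also use online gradient descent [9], Prod [10], Fixed Share [11], and the division of a stake among several stopping levels [12].

On the lower-bound side, Shamir [13] and Dagan and Shamir [14] bound the information in the whole sequence of memory states. In our problem that sequence can reveal the target, because one state can hold several examples. Raz [15] and Garg et al. [16] exploit forgetting by truncating the computation when a hypothesis becomes too likely, and we borrow this device. Garg et al. [17] use it to show that $n$-bit parities with bias $\beta$ need $\Omega(n^2/\beta)$ bits or exponentially many samples. These sample bounds are a small power of the class size. We need the full power and a memory threshold that scales as $1/\beta^2$. We obtain both from a second-moment inequality for the number of truncations, together with Maurey's sampling argument as used for restricted isometries [18, 19].

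## 3 Problem description

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $\mathcal H$, $d$ | Class and its dimension | $g_t$ | Signed label $2y_t-1$ |
| $T$, $L$ | Horizon and $\lceil\log_2T\rceil$ | $G_I(p,p')$ | Advantage of $p$ over $p'$ on $I$ |
| $M$ | Memory in words | $\delta$ | Tolerated regret per round |
| $f_V$ | Standard predictor of $V\subseteq\mathcal H$ | $C$, $c$ | Absolute positive constants |

*Table 1: Notation.*

**Examples and predictions.** A class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ and a horizon $T\ge64$ are known. The adversary fixes $(x_1,y_1),\dots,(x_T,y_T)\in\mathcal X\times\{0,1\}$ in advance. In round $t$ the learner sees $x_t$, outputs a probability $p_t\in[0,1]$ of predicting 1, sees $y_t$, and loses $|p_t-y_t|$.

**Regret.** The regret of a learner is
$$\sup_{(x_t,y_t)_{t\le T}}\Big\{\mathbb E\sum_{t}|p_t-y_t|-\min_{h\in\mathcal H}\sum_{t}|h(x_t)-y_t|\Big\}.$$
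For two prediction sequences and a set $I$ of rounds, write $G_I(p,p')=\sum_{t\in I}g_t(p_t-p'_t)$. We identify $h$ with the sequence $(h(x_t))_t$. Since $|p_t-y_t|=y_t-g_tp_t$, the regret to $h$ on $I$ is $G_I(h,p)$.

**Littlestone dimension.** $\mathrm{Ldim}(V)$ is the largest depth of a complete binary tree, with instances at its internal nodes, in which every root-to-leaf path is realized by a member of $V$. We set $\mathrm{Ldim}(\emptyset)=-1$.

**Memory.** A word holds one instance or $L$ bits. We count the words kept between rounds. The round number, fresh random bits and computation within a round are free. In our learner, every prediction passed between components is rounded to the nearest multiple of $1/T$. This changes any advantage by at most $1/2$, and lets each counter fit in $O(1)$ words.

## 4 Learning from a Pool of Challengers

The restarting learner forgets everything after $M$ rounds, so it cannot exploit a hypothesis whose advantage appears only over longer periods. Our learner keeps a few candidates for as long as they outperform its current predictions.

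Throughout this section, $1\le M\le T$, the number $1/\delta$ is an integer, and $M\le\delta^{-2}$.

### 4.1 The Standard Predictor

For a nonempty $V\subseteq\mathcal H$, let $f_V(x)$ be a label $y$ that maximizes $\mathrm{Ldim}\{h\in V:h(x)=y\}$. Put $V^x=\{h\in V:h(x)\ne f_V(x)\}$. We use two known facts.

**Proposition 1** ([1, 2]). *(a) $\mathrm{Ldim}(V^x)<\mathrm{Ldim}(V)$ for every $x$. (b) For every $n$ there are at most $(n+1)^d$ deterministic experts with binary predictions, each depending only on the instances seen so far, such that on every sequence of $n$ instances every $h\in\mathcal H$ agrees throughout with one of them.*

Given $V$ and $h$, we call $D=\{t:h(x_t)\neq f_V(x_t)\}$ the set of *disagreements*. If $h\in V$, storing the instance from any one disagreement identifies a class of smaller dimension that contains $h$.

### 4.2 Merging and Local Prediction

We need two components whose guarantees hold on every interval.

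**Lemma 1.** *A deterministic procedure $\mathrm{Merge}$, using $O(m)$ words, combines sequences $p^1,\dots,p^m$ into a sequence $p$ such that, for every $i$ and every interval $I$,*
$$G_I(p^i,p)\le\lceil\log_2m\rceil\,(\delta|I|+1/\delta).$$

Divide time into blocks of $M$ rounds, and keep the examples of the current block in one buffer shared by all components. Set $\kappa=1/(\delta M)$ if $\delta M\ge2$, and $\kappa=1$ otherwise.

**Lemma 2.** *For every nonempty $V\subseteq\mathcal H$ there is a sequence $\varphi^V$, with $\varphi^V_t$ determined by $V$, $x_t$ and the buffer, such that for every $h\in\mathcal H$ and every interval $I$,*
$$G_I(h,\varphi^V)\le\kappa|D\cap I|+7dL\,(\delta|I|+1/\delta).$$

The proofs are in Appendices A.1 and A.2. By Lemma 2, a hypothesis that substantially beats $\varphi^V$ must produce many disagreements. A larger buffer forces more of them, so they become easier to sample.

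### 4.3 The Pool

A pool tries to improve a *base* sequence $b$. With each round $s$ we associate a *challenger*, which would make predictions $c^s_t\in[0,1]$ in rounds $t>s$. Different challengers use independent randomness. Only those in the pool are actually run.

> **Algorithm 1: $\mathrm{Pool}(b,U,\pi)$,** with $U\ge1$ and $\pi\in(0,1]$. In round $t$:
>
> 1. Predict $p_t=b_t+L^{-2}\sum_{s\in\text{pool}}(L-r_s)(c^s_t-b_t)$, where $r_s$ is the rank of $s$.
> 2. Add $g_t(c^s_t-b_t)$ to the wealth of each member $s$. Set $r_s=\lfloor\log_2(Y_s/4U)\rfloor$, where $Y_s$ is its highest wealth so far.
> 3. With probability $\pi$, admit challenger $t$ with wealth $4U$ and rank 0.
> 4. Simultaneously remove each member that has wealth at most 0, or whose rank does not exceed that of some younger member.

After step 4 the ranks are distinct elements of $\{0,\dots,L-1\}$. Hence the pool has at most $L$ members, and $p_t$ is a convex combination of predictions. The fate of a challenger never depends on older ones.

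In the next lemma, rounds are numbered from the start of the pool, $b$ is fixed, and $p$ is the output before rounding. Let $\gamma=1/(18L^2)$.

**Lemma 3.** *Fix a round $\tau$, and let $\nu$ be the number of admissions up to $\tau$.*

*(a) Each admitted challenger contributes at least $-U$ to $G_{(0,\tau]}(p,b)$.*

*(b) Let $W$ be a deterministic sequence with $W(0)=0$, $W(t)\le W(t-1)+1$ and $W(\tau)\ge3U$. Suppose that a set $D$ and a number $\kappa>0$ satisfy the following conditions.*

- *(P1) $W(t)-W(s)\le\kappa|D\cap(s,t]|+U$ for all $s<t\le\tau$.*
- *(P2) For each $s\in D$, with probability at least $1/2$, $G_{(s,t]}(c^s,b)\ge W(t)-W(s)-U$ for all $t\in(s,\tau]$.*

*Then, with probability at least $1-\exp(-\pi W(\tau)/(48\kappa))$,*
$$G_{(0,\tau]}(p,b)\ge\gamma W(\tau)-U\nu.$$

The proof is in Appendix A.3. A good challenger can be removed only by a younger one that has earned a comparable amount. So either the younger challengers together earn a share of $W(\tau)$, or there are many rounds at which a good challenger would have survived to the end.

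### 4.4 The Recursive Learner

One pool removes a fraction $\gamma$ of the regret, so we stack $K=L/\gamma$ stages. Let $m=\lceil M^{1/(d-1)}\rceil$ for $d\ge2$, and $m=1$ for $d=1$. Let $\Lambda=C_0dL^4$ for a large absolute constant $C_0$, and define
$$\delta_j=\Lambda^j\delta,\qquad U_j=\frac{\Lambda^j}{\delta}\Big(1+\frac{\kappa}{\delta m}\Big)^{j-1}.$$

> **Algorithm 2: $\mathrm{Learn}_j(V)$,** for $\mathrm{Ldim}(V)\le j$. Set $p^{(0)}=f_V$. Run stages $\ell=1,\dots,K$ concurrently with independent randomness, and output $p^{(K)}$.
>
> - **If $j=1$:** let $p^{(\ell)}=\mathrm{Pool}(p^{(\ell-1)},1,\delta)$. When $V^{x_s}=\{h'\}$, challenger $s$ predicts $h'(x_t)$ if $h'(x_t)\neq f_V(x_t)$, and copies the base otherwise.
> - **If $j\ge2$:** let $b=\mathrm{Merge}(p^{(\ell-1)},\varphi^V)$. Run $m$ independent copies of $\mathrm{Pool}(b,U_{j-1},\delta/U_{j-1})$, in which challenger $s$ is a fresh run of $\mathrm{Learn}_{j-1}(V^{x_s})$. Merge their outputs to get $p^{(\ell)}$.
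>
> A challenger with $V^{x_s}=\emptyset$ copies the base.

### 4.5 Regret Analysis

**Proposition 2.** *Let $1\le j\le d$, $\mathrm{Ldim}(V)\le j$ and $h\in V$. If $\mathrm{Learn}_j(V)$ is started after round $\sigma$, then with probability at least $1-1/T$ its output satisfies*
$$G_{(\sigma,\tau]}(h,p)\le\delta_j(\tau-\sigma)+U_j\quad\text{for all }\tau\in(\sigma,T].$$

The proof, in Appendix A.4, is by induction on $j$. Lemma 2 supplies (P1), and the statement for $j-1$ supplies (P2). Tuning $\delta$, as in Appendix A.5, gives the upper bound.

**Theorem 1.** *Let $d\ge1$ and $1\le M\le T$. Every class of Littlestone dimension at most $d$ has a learner that uses $(CL^4)^dM$ words and has regret at most $(CdL^4)^d\,\Phi_d(T,M)$.*

## 5 Lower Bound

### 5.1 A Planted Hyperplane

Let $d\ge2$, let $q\ge64$ be prime, and take $\mathcal X=\mathbb F_q^{d-1}\times\mathbb F_q$. Let $\mathcal H$ consist of the indicators of the graphs of the $N=q^d$ affine maps $\mathbb F_q^{d-1}\to\mathbb F_q$.

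Consider the rule that predicts 1 only when the earlier positive examples force it. On a realizable sequence, each of its mistakes lowers the dimension of the affine space of maps through those examples. It makes at most $d$ mistakes, so $\mathrm{Ldim}(\mathcal H)\le d$.

Put $\chi_h=h-1/q$. For uniform $x$, the expectation $\mathbb E\chi_h\chi_{h'}$ is $1/q-1/q^2$ if $h=h'$. It is $-1/q^2$ for distinct parallel graphs, and 0 otherwise. Hence
$$\mathbb E_x\Big(\sum_hw_h\chi_h(x)\Big)^2\le\|w\|_2^2/q\qquad\text{for all }w\in\mathbb R^{\mathcal H}.\tag{1}$$

Under the null law $P_0$, the pairs $(x_t,g_t)$ are i.i.d. and uniform. Under the planted law $P_h$, they are i.i.d. with density $1+\beta g\chi_h(x)$ relative to the uniform law. Write $\lambda=\log_2(NT)$, and let $\lambda\le S\le T^2$.

### 5.2 Regret Analysis

The first step bounds the correlation of the data with any weighting of hypotheses that can be named with $S$ bits.

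**Lemma 4.** *Let $(\mathcal F_t)$ be a filtration such that $(x_t,g_t)$ is $\mathcal F_t$-measurable, uniform, and independent of $\mathcal F_{t-1}$. Let $\alpha_t\in[0,2]^{\mathcal H}$ be $\mathcal F_{t-1}$-measurable. Fix an interval $I$ and a set of at most $2^S$ vectors $w\in\mathbb R_+^{\mathcal H}$. With probability at least $1-(NT)^{-8}$, all these vectors satisfy*
$$\sum_{t\in I}g_t\sum_hw_h\alpha_t(h)\chi_h(x_t)\le C\Big[\big(\lambda^3+\lambda\sqrt{S/q}\big)\|w\|_1+\sqrt{S|I|/q}\,\|w\|_2\Big].$$

**Proposition 3.** *There is an absolute constant $c_0>0$ with the following property. If $\beta>0$ and*
$$\beta\lambda^4\Big(1+\sqrt{S/q}+\sqrt{ST/q^{d+1}}\Big)\le c_0,\tag{2}$$
*then every learner with at most $2^S$ memory states has expected regret at least $\beta T/(4q)$ under some $P_h$.*

The proofs are in Appendices B.1 and B.2. We count how often the state makes $h$ more than twice as likely as the null. Lemma 4, applied on dyadic intervals, bounds the second moment of this count in terms of itself. Choosing $q$ and $\beta$, as in Appendix B.3, gives the lower bound.

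**Theorem 2.** *Let $d\ge2$, $T\ge64^{d+1}$ and $1\le M\le T$. There is a class of Littlestone dimension at most $d$, on at most $2^dT$ instances, for which every learner with $M$ words has regret at least $c\,\Phi_d(T,M)/L^5$.*

### 5.3 Memory Regimes

Dividing $M$ by $a\ge1$ multiplies $\Phi_d$ by at most $\sqrt a$, so the memory overhead in Theorem 1 can be moved into the regret. For $d=1$ we have $\Phi_1=\sqrt T$, which is optimal even with unlimited memory [2].

**Corollary 1.** *Fix $d\ge1$ and let $(CL^4)^d\le M\le T$. The optimal regret with $M$ words, for the worst class of dimension at most $d$, is $\Phi_d(T,M)$ up to factors polylogarithmic in $T$. For $d\ge2$ the regimes are:*

| Memory | Regret |
|---|---|
| $M\le T^{1/d}$ | $T^{d/(d+1)}M^{-1/(d+1)}$ |
| $T^{1/d}\le M\le T^{1-1/d}$ | $T^{1-1/(2d)}M^{-1/2}$ |
| $M\ge T^{1-1/d}$ | $\sqrt T$ |

In the first regime the buffer is too short to help, and extra memory only buys parallel pools. In the second, the buffer also makes disagreements easier to find at every level $j\ge2$ of the recursion.

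## 6 Conclusions

Every Littlestone class can be learned with polynomially vanishing average regret in polylogarithmic memory. The best exponent depends on the dimension, and we have determined it over the whole range of memory sizes.

Our bounds differ by a factor $(d\log T)^{O(d)}$, so they do not settle the case where $d$ grows quickly with $T$. The learner is improper and evaluates $f_V$, which can be computationally hard. The trade-offs for proper learners and for adaptive adversaries are left open.

## Appendix A Learning from a Pool of Challengers

### A.1 Proof of Lemma 1

For $m=2$, predict $\theta_tp^1_t+(1-\theta_t)p^2_t$, starting from $\theta_1=0$. Let $z_t=g_t(p^1_t-p^2_t)$, and let $\theta_{t+1}$ be the projection of $\theta_t+\delta z_t$ onto $[0,1]$. For $\theta\in\{0,1\}$,
$$(\theta_{t+1}-\theta)^2\le(\theta_t-\theta)^2-2\delta z_t(\theta-\theta_t)+\delta^2.$$
Summing over $I$ bounds the regret to either sequence by $1/(2\delta)+\delta|I|/2$. Rounding adds at most $1/2$. For general $m$, apply this rule at each node of a balanced binary tree. ∎

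### A.2 Proof of Lemma 2

If $\kappa=1$, take $\varphi^V=f_V$. Otherwise $\kappa\le1/2$. In each block, use the $E\le(M+1)^d$ experts of Proposition 1(b), starting from uniform weights $w$. Predict $\varphi^V_t=\sum_ew_t(e)e_t$. Put $z_t(e)=g_t(e_t-f_V(x_t))$ and $\bar z_t=\sum_ew_t(e)z_t(e)$. With $a=1/(M+1)$, update
$$w_{t+1}(e)=(1-a)\,w_t(e)\frac{1+\kappa z_t(e)}{1+\kappa\bar z_t}+\frac aE.$$
These weights can be recomputed from $V$ and the buffer.

Let $I$ lie inside a block, and let $e$ agree with $h$ on that block. All weights lie in $[a/E,1]$, and $|I|\ln(1-a)\ge-1$. Therefore
$$\sum_{t\in I}\ln(1+\kappa z_t(e))-\sum_{t\in I}\ln(1+\kappa\bar z_t)\le\ln(E/a)+1\le3dL.$$
We have $u-u^2\le\ln(1+u)\le u$ for $|u|\le1/2$, and $\sum_Iz_t(e)^2=|D\cap I|$. So the regret on $I$ is at most $\kappa|D\cap I|+3dL/\kappa$.

A general interval meets at most $|I|/M+2$ blocks, and
$$(|I|/M+2)/\kappa=\delta|I|+2\delta M\le2(\delta|I|+1/\delta).$$
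Summing over these blocks and adding the rounding error proves the claim. ∎

### A.3 Proof of Lemma 3

In this proof, $r_s$ is the rank of an admitted challenger $s$ when it leaves the pool, or at round $\tau$ if it is still present.

**Part (a).** The weight $L-r$ is the number of $u\in\{1,\dots,L\}$ with $u>r$. So the contribution of $s$ is $L^{-2}\sum_{u=1}^L(Y^{(u)}-4U)$, where $Y^{(u)}$ is its wealth when its rank first reaches at least $u$, when it leaves, or at round $\tau$, whichever comes first.

Wealth changes by at most 1 per round, so $Y^{(u)}\ge-1$. If $r_s\ge1$, then $Y^{(r_s)}\ge4U2^{r_s}$. Since $U\ge1$ and $L\ge6$, the contribution is at least
$$L^{-2}\big(4U2^{r_s}-5U(L+1)\big)\ge4U2^{r_s}/L^2-U.\tag{3}$$

**Part (b).** Let $k=\lfloor W(\tau)/(3U)\rfloor\ge W(\tau)/(6U)$, and let $\Sigma=\sum_s2^{r_s}$ over the admitted challengers. By (3), the conclusion holds when $\Sigma\ge k/12$. We bound the probability that $\Sigma<k/12$.

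*Pieces.* For $0\le i<k$, let $a_i$ be the last $t\le\tau$ with $W(t)\le3Ui$. Let $a_i'$ be the first later round with $W\ge3Ui+2U$. Call $(a_i,a'_i]$ *piece $i$*. On this piece, $3Ui<W\le3U(i+1)$. Hence $a'_i\le a_{i+1}$, and the pieces are disjoint. Since $W(a'_i)-W(a_i)\ge2U$, (P1) shows that each piece contains at least $U/\kappa$ rounds of $D$.

For $t>a_0$, let $i(t)=\max\{i<k:a_i<t\}$. Then $W(t)>3Ui(t)$.

*Blocking.* An admitted challenger $s'>a_0$ *blocks* the pieces $i$ with $0\le i(s')-i<3\cdot2^{r_{s'}}$. Call a round $s\in D$ *free* if it lies in a piece $i<k/2$ that no admitted $s'>s$ blocks. Whether $s$ is free depends only on the admission coins and challengers of rounds after $s$.

Call $s\in D$ *successful* if it is admitted and the event in (P2) holds. This has probability at least $\pi/2$, independently of the other rounds.

*A free and successful challenger survives.* Let $s$ be such a challenger, in piece $i$. At any round $t\in[s,\tau]$, its wealth is at least
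$$3U+W(t)-W(s)>3U(i(t)-i)\ge0.$$
So it is not removed for low wealth. If a younger $s'$ is in the pool at round $t$, then $i(t)-i\ge i(s')-i\ge3\cdot2^{r_{s'}}$. The wealth of $s$ then exceeds $9U2^{r_{s'}}$, so its rank exceeds $r_{s'}$.

Thus $s$ is present at round $\tau$, with wealth at least $3U(k-i)>3Uk/2$. This gives $2^{r_s}>3k/16>k/12$.

*Conclusion.* Suppose $\Sigma<k/12$. Then no free round is successful. Also, fewer than $k/4$ pieces are blocked, so there are at least $J=kU/(4\kappa)$ free rounds. Revealing the randomness of the rounds in reverse order shows that
$$\mathbb E\prod_{s\text{ free}}\frac{\mathbf 1\{s\text{ is not successful}\}}{1-\pi/2}\le1.$$
On the event $\Sigma<k/12$, this product is at least $(1-\pi/2)^{-J}$. The event therefore has probability at most $e^{-\pi J/2}\le\exp(-\pi W(\tau)/(48\kappa))$. ∎

### A.4 Proof of Proposition 2

Renumber the rounds so that $\sigma=0$. Fix $\tau$, and put $\rho_\ell=G_{(0,\tau]}(h,p^{(\ell)})$. When analyzing stage $\ell$, condition on the earlier stages, so that its base is fixed.

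The number of admissions to a pool satisfies $\mathbb Ee^\nu\le e^{2\pi\tau}$. Hence $\nu\le2\pi\tau+10L$, except with probability $e^{-10L}$. Each stage below has one more exceptional event, of probability at most $e^{-10L}$. Over all pools, stages and $\tau$, these events have total probability at most $KT(m+1)e^{-10L}\le1/T$. We assume that none occurs.

In both cases we prove a recursion $\rho_\ell\le(1-\gamma)\rho_{\ell-1}+\Delta$. Since $\rho_0\le T$ and $(1-\gamma)^KT\le1$, it implies
$$\rho_K\le1+18L^2\Delta.\tag{4}$$

**Case $j=1$.** By Proposition 1(a), each $V^x$ has at most one member. So the cells $\{x:h'(x)\ne f_V(x)\}$, for $h'\in V$, are pairwise disjoint. Each challenger departs from the base on one cell only.

Put $W(t)=G_{D\cap(0,t]}(h,p^{(\ell-1)})$. Then (P1) holds with 1 in place of $\kappa$. For $s\in D$, the advantage of challenger $s$ on $(s,t]$ is exactly $W(t)-W(s)$, which gives (P2).

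Let $\bar\nu=2\delta\tau+10L$ and $\Theta=480L/\delta$. The advantage of the pool is at least $\gamma(W(\tau)-\Theta)-\bar\nu$. If $W(\tau)<\Theta$, this follows from Lemma 3(a). Otherwise it follows from Lemma 3(b), except with probability $e^{-10L}$.

Outside $D$ we have $h=p^{(0)}$. There, only challengers with a cell other than that of $h$ act, and their whole contribution lies outside $D$. By Lemma 3(a), each stage increases the regret outside $D$ by at most $\bar\nu+1$, including rounding. Hence $W(\tau)\ge\rho_{\ell-1}-K(\bar\nu+1)$.

The recursion therefore holds with
$$\Delta=(L+1)(\bar\nu+1)+\gamma\Theta\le CL^2(\delta\tau+1/\delta).$$
For $C_0$ large enough, (4) proves the claim.

**Case $j\ge2$.** Write $U=U_{j-1}$ and $\pi=\delta/U$, and put $W(t)=G_{(0,t]}(h,b)-\delta_{j-1}t$. Lemmas 1 and 2 give, on every interval,
$$G_I(h,b)\le\kappa|D\cap I|+8dL(\delta|I|+1/\delta).$$
Since $\delta_{j-1}\ge8dL\delta$ and $U\ge8dL/\delta$, this is (P1).

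If $s\in D$, then $h\in V^{x_s}$, and this class has dimension at most $j-1$. By induction, with probability at least $1/2$,
$$G_{(s,t]}(h,c^s)\le\delta_{j-1}(t-s)+U\quad\text{for all }t>s.$$
Subtracting this from $G_{(s,t]}(h,b)$ gives (P2).

Let $\Theta=3U+480L\kappa/(\pi m)$. If $W(\tau)\ge\Theta$, the conclusion of Lemma 3(b) fails in all $m$ pools with probability at most $e^{-10L}$. Using Lemma 3(a) when $W(\tau)<\Theta$, we find that some pool has advantage over $b$ at least
$$\gamma(W(\tau)-\Theta)-2\delta\tau-10LU.$$
The regret of that pool is at most
$$(1-\gamma)G_{(0,\tau]}(h,b)+\delta_{j-1}\tau+\Theta+2\delta\tau+10LU.$$
The two merges and the rounding add at most $(L+1)(\delta\tau+1/\delta)+1$. So the recursion holds with
$$\Delta\le CL\Big(\delta_{j-1}\tau+U_{j-1}\Big(1+\frac\kappa{\delta m}\Big)\Big),$$
where $C$ does not depend on $C_0$. For $C_0$ large enough, (4) gives $\rho_K\le\delta_j\tau+U_j$. ∎

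### A.5 Proof of Theorem 1

Let $\varepsilon=\Phi_d(T,M)/T$ and $\delta=1/\lceil1/\varepsilon\rceil$. Then $\varepsilon/2\le\delta\le\varepsilon\le M^{-1/2}$, as Sec. 4 requires. Run $\mathrm{Learn}_d(\mathcal H)$.

**Regret.** The sequence is fixed in advance, so Proposition 2 applies to a best hypothesis. The expected regret is at most $\delta_dT+U_d+1$. We have $\delta T\le\Phi_d$ and $1/\delta\le2\sqrt T\le2\Phi_d$, which settles $d=1$.

For $d\ge2$, we have $m^{d-1}\ge M$, so
$$U_d\le(2\Lambda)^d\Big(\frac1\delta+\frac{\kappa^{d-1}}{\delta^dM}\Big).$$
Since $\kappa\le\min\{1,2/(\delta M)\}$,
$$\frac{\kappa^{d-1}}{\delta^dM}\le\delta T\min\Big\{\frac1{\delta^{d+1}MT},\ \frac{2^{d-1}}{\delta^{2d}M^dT}\Big\}\le8^d\delta T.$$
The last step holds because $\varepsilon\ge(MT)^{-1/(d+1)}$ or $\varepsilon\ge T^{-1/(2d)}M^{-1/2}$.

**Memory.** A challenger stores $x_s$, $O(1)$ counters, and the state of its own learner. Its class is determined by the instances stored along its chain of ancestors. Thus $\mathrm{Learn}_1$ uses $O(KL)=O(L^4)$ words, and each further level multiplies this by $O(mL^4)$. The shared buffer adds $O(M)$ words. Since $m^{d-1}\le2^dM$, the total is at most $(CL^4)^dM$. ∎

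## Appendix B Lower Bound

### B.1 Proof of Lemma 4

By homogeneity, assume $\|w\|_1=1$. Put $\xi_t(h)=\alpha_t(h)\chi_h(x_t)$ and $z_t(w)=\sum_hw_h\xi_t(h)$. Then $|z_t(w)|\le2$, and (1) gives
$$\mathbb E[z_t(w)^2\mid\mathcal F_{t-1}]\le\sigma^2:=4\|w\|_2^2/q.$$
Let $A=|I|\sigma^2+\lambda^2/q$, and let $\theta_0$ be the power of two in $[\sqrt{A/S},2\sqrt{A/S})$. Since $S\le T^2$, we have $\theta_0\ge2^{-\lambda}$. It suffices to show that $\sum_Ig_tz_t(w)\le C(\sqrt{AS}+\lambda^3)$.

**Small terms.** Let $X_t=g_tz_t(w)\mathbf 1\{|z_t(w)|\le4\theta_0\}$ and $\eta=1/(4\theta_0)$. The sign $g_t$ is uniform and independent of $(\mathcal F_{t-1},x_t)$. As $\cosh u\le1+u^2$ for $|u|\le1$, we get $\mathbb E[e^{\eta X_t}\mid\mathcal F_{t-1}]\le e^{\eta^2\sigma^2}$. By Markov's inequality and a union bound, except with probability $e^{-10\lambda}$, all the given vectors satisfy
$$\sum_{t\in I}X_t\le\eta|I|\sigma^2+(S+10\lambda)/\eta\le C\sqrt{AS}.$$

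**Large terms.** Fix a power of two $\theta\in[2^{-\lambda},1]$, and let $n_\theta(w)=|\{t\in I:|z_t(w)|>4\theta\}|$. Let $\hat w$ be the empirical distribution of
$$k=\big\lceil C\lambda\big(1/\theta+1/(q\theta^2)\big)\big\rceil$$
independent draws from $w$.

For any fixed values of $\alpha_t$ and $x_t$, we have $-2/q\le\xi_t(h)\le2$. It follows that
$$\mathbb E_{h\sim w}\,\xi_t(h)^2\le2\,\mathbb E_{h\sim w}|\xi_t(h)|\le2|z_t(w)|+8/q.$$
By Bernstein's inequality, $|z_t(\hat w)-z_t(w)|\le(|z_t(w)|+\theta)/3$ with probability at least $1-1/T$ over $\hat w$. Consequently, for all values of $\alpha_t$ and $x_t$,
$$\mathbf 1\{|z_t(w)|>4\theta\}-\tfrac1T\le\Pr_{\hat w}\big(|z_t(\hat w)|>2\theta\big)\le\mathbf 1\{|z_t(w)|>\theta\}+\tfrac1T.\tag{5}$$

For a fixed $\hat w$, let $Y_t=\mathbf 1\{|z_t(\hat w)|>2\theta\}$. The exponential of the partial sums of $Y_t-2\mathbb E[Y_t\mid\mathcal F_{t-1}]$ is a supermartingale. There are at most $N^k$ possible $\hat w$. So, except with probability $e^{-10\lambda}$, all of them satisfy
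$$\sum_{t\in I}Y_t\le2\sum_{t\in I}\mathbb E[Y_t\mid\mathcal F_{t-1}]+(k+10)\lambda.$$
On this event, average over $\hat w$ drawn from $w$, and apply (5) and Chebyshev's inequality. For every $w$ we obtain
$$n_\theta(w)\le2|I|\sigma^2/\theta^2+3+(k+10)\lambda\le C\big(A/\theta^2+\lambda^2/\theta\big).$$

There are at most $\lambda+1$ values of $\theta$. The terms with $|z_t(w)|>4\theta_0$ therefore contribute at most
$$\sum_{\theta\ge\theta_0}8\theta\,n_\theta(w)\le C(A/\theta_0+\lambda^3)\le C(\sqrt{AS}+\lambda^3).$$
The total failure probability is at most $(\lambda+2)e^{-10\lambda}\le(NT)^{-8}$. ∎

### B.2 Proof of Proposition 3

Let $v_t$ be the state after round $t$, and let $\mathcal F_t$ be the history up to that point. Expectations are under $P_0$ unless stated otherwise. Given $v_t$, the later states are independent of $\mathcal F_t$. We take $c_0\le1$, so that $\beta\le1$.

**Truncated likelihood ratios.** For each $h$, set $R_0(h)=1$ and define recursively
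$$B_t(h)=\mathbf 1\{R_t(h)>2\},\qquad\alpha_{t+1}(h)=R_t(h)(1-B_t(h)),$$
$$R_t(h)=\mathbb E\big[\alpha_t(h)\big(1+\beta g_t\chi_h(x_t)\big)\mid v_t\big].$$
The quantities $R_t$, $B_t$ and $\alpha_{t+1}$ are functions of $v_t$. They satisfy $0\le\alpha_t\le2$ and $0\le R_t\le4$.

By induction, $R_t(h)$ is the density of the measure
$$v\mapsto P_h\big(v_t=v,\ B_s(h)=0\text{ for all }s<t\big)$$
relative to the null law of $v_t$. With $J_h=\sum_{t=1}^TB_t(h)$, it follows that
$$P_h(J_h\ge1)=\sum_t\mathbb E[R_t(h)B_t(h)]\le4\,\mathbb EJ_h.\tag{6}$$

**A second-moment inequality.** Put $\xi_t(h)=\alpha_t(h)\chi_h(x_t)$, and omit $h$ from the notation. The recursion reads
$$R_t=\mathbb E[R_{t-1}-R_{t-1}B_{t-1}+\beta g_t\xi_t\mid v_t].$$
For an $\mathcal F_{t-1}$-measurable $X$, the Markov property gives $\mathbb E[\mathbb E[X\mid v_{t-1}]\mid v_t]=\mathbb E[X\mid v_t]$. We can therefore unroll the recursion:
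$$R_t=1+\mathbb E\Big[\beta\sum_{s\le t}g_s\xi_s-\sum_{s<t}R_sB_s\ \Big|\ v_t\Big].$$
Multiply by $B_t$ and take expectations. Since $(R_t-1)B_t\ge B_t$ and $R_sB_s\ge2B_s$,
$$\mathbb E\Big[B_t+2\sum_{s<t}B_sB_t\Big]\le\beta\sum_{s\le t}\mathbb E[g_s\xi_sB_t].$$
Summing over $t$ and $h$ gives
$$Q:=\sum_h\mathbb EJ_h^2\le\beta\sum_{1\le s\le t\le T}\mathbb E\big[g_s\langle\xi_s,B_t\rangle\big].\tag{7}$$

**Dyadic decomposition.** For $u\in\{1,\dots,T\}$, let $2^k$ be the largest power of two dividing $u$. Put
$$I_u=(u-2^k,u],\qquad I'_u=[u,u+2^k)\cap[1,T].$$
Each pair $s\le t$ lies in exactly one rectangle $I_u\times I'_u$. The index $u$ is the element of $[s,t]$ divisible by the highest power of two.

Let $w_u=\mathbb E[\sum_{t\in I'_u}B_t\mid v_u]$. This nonnegative vector takes at most $2^S$ values. By the Markov property, the rectangle contributes $\mathbb E\sum_{s\in I_u}g_s\langle\xi_s,w_u\rangle$ to the sum in (7).

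Apply Lemma 4 to each rectangle. The sum inside the expectation is always at most $2NT^2$, so the exceptional events contribute at most $2NT^3(NT)^{-8}\le N/1000$ in total.

For each of the at most $\lambda$ values of $k$, the intervals $I_u$ are disjoint, and so are the intervals $I'_u$. Since $J_h\le J_h^2$, Jensen's inequality shows that the sums over these $u$ satisfy
$$\sum_u\mathbb E\|w_u\|_1\le Q,\qquad\sum_u\mathbb E\|w_u\|_2^2\le Q,\qquad\sum_u|I_u|\le T.$$
By Cauchy–Schwarz and (2),
$$Q\le C\beta\lambda\Big[\big(\lambda^3+\lambda\sqrt{S/q}\big)Q+\sqrt{STQ/q}\Big]+\frac N{1000}\le Cc_0\big(Q+\sqrt{NQ}\big)+\frac N{1000}.$$
Choose $c_0$ so that $Cc_0\le1/100$. Using $\sqrt{NQ}\le(N+Q)/2$, we get $Q\le N/64$. By (6),
$$\frac1N\sum_hP_h(J_h\ge1)\le\frac1{16}.\tag{8}$$

**Regret.** Under $P_h$, the expectation of $g_th(x_t)$ is $\mu=\beta(1-1/q)/q$. Let $p_{t,v}(x)\in[0,1]$ be the learner's mean prediction in round $t$ when $v_{t-1}=v$. Its conditional expected gain under $P_h$ is
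$$\Gamma(v,h)=\beta\,\mathbb E_x[\chi_h(x)p_{t,v}(x)]\le\mu.$$
The dual form of (1) gives $\sum_h\Gamma(v,h)^2\le\beta^2/q$. Hence $N^{-1}\sum_h|\Gamma(v,h)|\le\beta/\sqrt{qN}$ for every $v$.

On the event that $B_s(h)=0$ for all $s<t$, the law of $v_{t-1}$ under $P_h$ has density $\alpha_t(h)\le2$ relative to its null law. Together with (8), this gives
$$\frac1N\sum_h\mathbb E_{P_h}[g_tp_t]\le\frac\mu{16}+\frac{2\beta}{\sqrt{qN}}\le\frac\mu2,$$
where we used $N\ge q^2$ and $q\ge64$. The regret to the planted hypothesis, averaged over $h$, is at least $\mu T/2\ge\beta T/(4q)$. ∎

### B.3 Proof of Theorem 2

Let $q_0=\min\{(MT)^{1/(d+1)},T^{1/d}\}\ge64$, and choose a prime $q\in[q_0,2q_0]$. Then $|\mathcal X|=N\le2^dT$ and $\lambda\le3L$. A learner with $M$ words has at most $2^S$ states for $S=2M\lambda$, and $\lambda\le S\le T^2$. Condition (2) holds with
$$\beta=\frac{cL^{-5}}{1+\sqrt{M/q}+\sqrt{MT/q^{d+1}}}.$$

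If $M\le T^{1/d}$, then $q_0=(MT)^{1/(d+1)}\ge M$, and the denominator is at most 3. Proposition 3 gives regret at least $cL^{-5}T^{d/(d+1)}M^{-1/(d+1)}$.

If $M>T^{1/d}$, then $q^d\ge T$ and $q<2M$, and the denominator is at most $4\sqrt{M/q}$. Proposition 3 gives regret at least $cL^{-5}T/\sqrt{qM}\ge c'L^{-5}T^{1-1/(2d)}M^{-1/2}$.

In either case, some fixed sequence forces at least this expected regret. Finally, the class has dimension at least 1, so every learner also has regret $\Omega(\sqrt T)$ [2]. ∎
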